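# Predicate Invention in Polynomial Time for Forward Hierarchies of Bounded Width, by Querying a Black-Box Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational feature that re-uses intermediate concepts can be exponentially shorter than any equivalent flat clause. We ask whether such concepts can be recovered from a predictor that never displays them.

We consider hierarchies of $k$ hidden unary predicates in a fixed mode language with one mode per predicate. Each is defined, without recursion, by one clause with at most $\ell$ variables. A hierarchy is *forward* if no clause uses its head variable as an output. The black box may compute any function of the hidden predicates, and must answer queries on arbitrary finite instances.

For forward hierarchies and fixed $\ell$, we give a deterministic algorithm, polynomial in $k$ and the size of a dataset, that invents $O(k)$ predicates. Each coincides with a fragment of a hidden clause, or a single background test, on every object in the data. Together they determine the black box's output on the data. If the black box is a disjunction or a weighted sum, we obtain an explicit model of the same form. These guarantees extend to unseen data in the PAC sense. A single feature with a tree-shaped forward hierarchy over unary and binary predicates is recovered exactly from queries alone.

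The restriction on direction is essential. If pseudorandom functions exist in $\mathrm{NC}^1$, then allowing a second mode, or the head variable as an output, rules out polynomial-time learning already for $\ell=2$.

## 1. Introduction

A good representation contains concepts that are defined once and used many times. Finding them automatically is known in Inductive Logic Programming (ILP) as *predicate invention*. It has been pursued since Muggleton and Buntine (1988) and remains a principal challenge of the field (Cropper and Dumančić, 2022). The difficulty is that the learner is told neither what the intermediate concepts are nor which objects satisfy them.

Srinivasan, Baskar, Dash and Shah (2022) approach representation learning through composition. Their Compositional Relational Machines (CRMs) derive complex features from simple ones using two operators: $\rho_1$ equates two output variables, and $\rho_2$ conjoins two bodies. They use a CRM to explain a black box, and assess whether it reproduces the predictions (*predictive fidelity*) and exhibits the right features (*explanatory fidelity*). The structure of the machine is sampled at random, and neither kind of fidelity is guaranteed.

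Suppose a black box does compute its output from a hierarchy of re-used features. Can we find the relevant features efficiently? The known polynomial-time query algorithms for conjunctive queries are polynomial in the length of the *flattened* feature, so they give up the economy that re-use provides. We seek time polynomial in the size of the hierarchy. Our contributions are these:

**(a) Conceptual.** A forward hierarchy of bounded width sees an attached sub-instance only through $O(k)$ features, which we call *fragments*. Its predicates also have generic instances of polynomial size, although their flattenings can be exponential.

**(b) Algorithmic.** For these hierarchies, we invent the relevant fragments on a dataset in polynomial time, whatever function combines the hidden predicates (Theorem 1). Neither the number of hidden predicates nor their depth is bounded by a constant. We obtain explicit models for disjunctions and weighted sums (Theorem 2), fidelity on unseen data (Corollary 1), and exact recovery of tree-shaped features (Theorem 3).

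**(c) Limits.** Under a standard cryptographic assumption, both restrictions on direction are necessary, and unrestricted CRMs cannot be learned in time polynomial in their number of vertices (Theorem 4).

Section 2 develops the properties of hierarchies, and Section 3 gives the algorithms. Section 4 states the limits, Section 5 discusses related work, and Section 6 concludes. Two proofs are in the appendices.

## 2. Relational Features and their Re-use

### 2.1 Preliminaries

Fix a finite set $\mathrm M$ of mode-declarations for background predicates. As in Srinivasan et al. (2022), each predicate has exactly one mode, with at least one input argument. Constant arguments are absorbed into predicate names, and equalities between variables are substituted away. Also fix $\ell\ge2$. Degrees of polynomials and constants in $O(\cdot)$ may depend on $\mathrm M$ and $\ell$.

An *instance* $(A,a)$ is a finite set of typed objects, with a set of background facts and a distinguished object $a$, its *root*. Homomorphisms preserve types and facts. The product $A\times B$ has pairs of objects of equal type as objects, and a fact holds in it if it holds in both coordinates. Objects are only ever compared or identified when their types agree.

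**Definition 1 (Forward Hierarchy).** A clause $q(Y)\leftarrow Body$ is *forward* if:

- every input variable of a body literal is $Y$ or an output of an earlier literal; and
- $Y$ is not an output of any literal.

A *forward hierarchy* is a sequence of forward clauses, one for each of the new unary predicates $q_1,\dots,q_k$. The body for $q_i$ may use background predicates and any $q_j$ with $j<i$, whose argument is an input. The *width* is the largest number of variables in a clause. A *feature* is a predicate of some forward hierarchy of width at most $\ell$.

Both $\rho_1$ and $\rho_2$ preserve forwardness. Bodies may contain cycles and predicates with several inputs. Features are closed under conjunction.

**Example 1.** Let $q_0(Y)\leftarrow closed(Y)$ and
$$q_{i+1}(Y)\leftarrow left(Y,Z),\ q_i(Z),\ right(Y,W),\ q_i(W).$$
Substituting the definitions into $q_k$ gives a complete binary tree whose only root-preserving endomorphism is the identity. Every equivalent flat clause therefore has at least $2^k$ literals.

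**Definition 2 (Black Box).** A *black box over a hierarchy* $\Pi$ is a function
$$f(A,a)=g\big(q_1(a),\dots,q_k(a)\big),$$
where $g$ is arbitrary and the predicates of $\Pi$ are evaluated in $A$. Predicates whose type differs from that of the root are omitted. A *query* returns $f(A,a)$ for any instance the learner constructs.

Until Section 4, the hidden hierarchy $\Pi$ is forward and has width at most $\ell$. The learner knows $\mathrm M$ and $\ell$, but not $\Pi$ or $g$. Running times are also polynomial in the length of the answers.

**Remark 1.** The following facts follow by induction along a hierarchy.

1. Homomorphisms preserve features. A feature holds at $(u,v)$ in a product iff it holds at both $u$ and $v$.
2. Call a set $U$ of objects *closed* if every fact with all its inputs in $U$ has its outputs in $U$. Features at objects of a closed set depend only on the facts within that set.
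3. Call two objects adjacent if they share a fact. Then $f(A,a)$ depends only on the objects within distance $k\ell$ of $a$.

A *skeleton* is a forward body with at most $\ell$ variables and only background literals. Up to renaming and reordering there are finitely many. A *match at $u$* is a satisfying assignment with $Y\mapsto u$. Write $(A,u)\preceq(B,v)$ if every feature true at $u$ is true at $v$.

**Lemma 1 (Comparison Lemma).** *The relation $\preceq$ between the objects of $A$ and $B$ is computable in polynomial time. For each $u$, some feature is true at $u$ and holds in $B$ exactly at those $v$ with $(A,u)\preceq(B,v)$.*

*Proof.* Start with all pairs of equal type. Delete $(u,v)$ if some skeleton has a match $\sigma$ at $u$, but no match $\sigma'$ at $v$ for which all pairs $(\sigma Z,\sigma'Z)$, $Z\ne Y$, remain. Repeat until nothing changes. This takes polynomial time.

By induction along a hierarchy, surviving pairs preserve all features. By induction on the order of deletion, each deleted pair is separated by a feature. Take the offending skeleton, and require at each $Z\neq Y$ the separating features of all previously deleted pairs $(\sigma Z,v')$.

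For the last statement, conjoin the separating features of all deleted pairs $(u,v)$. ∎

### 2.2 Parts and Fragments

A *part* is an instance whose root is not an output of any fact. To *attach* a part at an object $z$, take a fresh copy and identify its root with $z$. The non-root objects of that copy form a closed set. The product of a part with any instance is a part.

For an object $u$ of $A$, form the part $A{\downarrow}u$ as follows. Add a new root $*$ to $A$. Include every fact that does not have $*$ as an output and becomes a fact of $A$ under $*\mapsto u$.

The same features hold at $*$ as at $u$. One direction follows from the homomorphism $*\mapsto u$. For the other, argue by induction along the hierarchy, changing only the value of $Y$ in a match from $u$ to $*$. This is allowed because $Y$ is never an output.

**Definition 3 (Fragment).** Choose a clause of a hierarchy and a non-empty set $W$ of its non-head variables. Keep the literals containing a variable of $W$, and rename all variables outside $W$ to $Y$. If the result is well typed and $Y$ is not an output, it defines a feature, called a *fragment*. We also count as fragments the well-typed background literals $r(Y,\dots,Y)$ without outputs.

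The hidden hierarchy has at most
$$K=k\,2^{\ell-1}+|\mathrm M|=O(k)$$
fragments. In Example 1, the conjunction $left(Y,Z),q_i(Z)$ is one of them.

**Lemma 2 (Attachment Lemma).** *Consider any forward hierarchy of width at most $\ell$. Let $\mathcal D,\mathcal D'$ be finite sets of parts such that each fragment true in a member of $\mathcal D$ is true in a member of $\mathcal D'$. If a predicate of the hierarchy holds at an object of $A$ after attaching $\mathcal D$ at $z$, then it holds there after attaching $\mathcal D'$ instead.*

*Proof.* Use induction along the hierarchy, and take a match of the predicate's clause. For $D\in\mathcal D$, let $W_D$ be the set of variables sent to non-root objects of $D$.

Suppose $W_D\ne\emptyset$. Each background literal containing a variable of $W_D$ is sent to a fact of $D$. Its other variables are therefore sent to $z$, and are not outputs of that literal. By Remark 1(2), the non-background literals on $W_D$ hold within $D$. Thus $W_D$ defines a fragment true in $D$, and hence in some $D'\in\mathcal D'$. Reassign $W_D$ using a match in $D'$. No literal meets two different sets $W_D$, so these changes are compatible.

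The remaining literals have all their variables sent into $A$. Non-background literals stay true by induction. A background literal is sent either to a fact of $A$, or to a fact $r(z,\dots,z)$ supplied by a part. The latter is a fragment, so $\mathcal D'$ also supplies it. ∎

In particular, $f$ depends on the parts attached at $z$ only through the set of hidden fragments true in at least one of them.

### 2.3 Generic Instances

A part is *generic* for a feature $\lambda$ if it satisfies $\lambda$ and is $\preceq$ every instance satisfying $\lambda$. The features true in it are then exactly the consequences of $\lambda$. The flattening of $\lambda$ is generic, but may be too large to use in a query.

A *library* $\Lambda$ is a forward hierarchy of width at most $\ell$ in which library predicates occur in bodies only on non-head variables.

**Lemma 3 (Generic Instance Lemma).**

*(a) For each predicate $\lambda$ of a library, a generic part $G_\lambda$ can be constructed in time polynomial in the size of the library.*

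*(b) Take a forward clause over background and library predicates, with at most $\ell$ variables. Regard its skeleton as a part, and attach $G_\mu$ at $Z$ for each library literal $\mu(Z)$, allowing $Z=Y$. The result is generic for the clause.*

*Proof.* See Appendix A. ∎

## 3. Explanation Machines with Invented Predicates

Let the data be $(A_1,a_1),\dots,(A_m,a_m)$, and let $S$ be their disjoint union. For a feature $q$ and a part $D$, put
$$ext(q)=\{t\in S: q\text{ holds at }t\},\qquad ext(D)=\{t\in S:D\preceq(S,t)\}.$$
These sets range over all objects of the data, including those that are not roots. We grow a library $\Lambda$, initially empty. Put
$$\Lambda(D)=\{\mu\in\Lambda: ext(D)\subseteq ext(\mu)\}.$$
This set is computable in polynomial time, by Lemma 1 and bottom-up evaluation of the library.

### 3.1 Structure Selection

**Definition 4 (Covered Fragment).** A hidden fragment $b$ is *covered* if some $\lambda\in\Lambda$ logically implies $b$ and has $ext(\lambda)=ext(b)$.

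**Definition 5 (Discrepancy).** A *context* $\Gamma$ is an instance with a chosen object, its *hole*, and a specified set of parts attached there. Write $\Gamma+D$ for the result of attaching one more part at the hole. A *discrepancy* is a pair $(\Gamma,D)$ such that:

- $f(\Gamma+D)\ne f(\Gamma)$; and
- $G_\mu$ is attached at the hole of $\Gamma$ for every $\mu\in\Lambda(D)$.

A discrepancy shows that $D$ contributes something the library does not. The following procedure locates it. Each round ends with a new discrepancy or a new predicate.

**Procedure 1 (Invent).** The input is a discrepancy $(\Gamma,D)$.

1. **Cut.** For each skeleton $\beta$ and match $\sigma$ at the root of $D$, form a *piece*: the part $\beta$, with $D_Z=D{\downarrow}\sigma(Z)$ attached at each non-head variable $Z$. Add the pieces to $\Gamma$ one at a time until $f$ changes. Call the last piece $D_1$, retain its $\beta$ and $D_Z$, and let $\Gamma$ be the context just before it was added.

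2. **Name.** Form the candidate
$$\lambda(Y)\leftarrow\beta,\ \bigwedge_{Z\ne Y}\ \bigwedge_{\mu\in\Lambda(D_Z)}\mu(Z).$$
Let $E$ be its generic part from Lemma 3(b). Let $E^+$ be $E$ with each $D_Z$ also attached at $Z$. If $f(\Gamma+E^+)=f(\Gamma)$, replace $\Gamma$ by $\Gamma+D_1$.

3. **Descend.** If $f(\Gamma+E)\ne f(\Gamma+E^+)$, pass from the first instance to the second by attaching the $D_Z$ one at a time. At some $Z$ the value changes. Let $\Gamma'$ be the instance just before the change, with hole $Z$. Start a new round with $(\Gamma',D_Z)$.

4. **Test.** Otherwise, add the parts $E\times(S,t)$, for $t\notin ext(\lambda)$, to $\Gamma$ one at a time. If the value changes, start a new round with that part and the context just before it was added. If it never changes, return $\lambda$.

**Lemma 4 (Invention Lemma).** *Procedure 1 returns a clause that covers a previously uncovered fragment. Its time is polynomial in $k$ and the sizes of $S$, $\Lambda$ and the initial discrepancy.*

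*Proof.* We check the steps in turn.

*Step 1.* Each piece maps homomorphically to $D$. Conversely, a fragment true in $D$ is true in the piece given by its skeleton and match. By Lemma 2, adding all the pieces gives the value $f(\Gamma+D)$. So a change occurs.

*Step 2.* We first show that
$$ext(D)\subseteq ext(\lambda)=ext(E).\tag{1}$$
The equality holds because $E$ is generic. For the inclusion, use Lemma 1 to choose features $\chi_Z$ true in $D_Z$ with $ext(\chi_Z)=ext(D_Z)$. The feature with body $\beta,\bigwedge_Z\chi_Z(Z)$ holds in $D$, and hence throughout $ext(D)$. Each of its matches in $S$ sends $Z$ into $ext(D_Z)$, and so is a match of $\lambda$.

Next, $D_1$ is contained in $E^+$, so $f(\Gamma+D_1+E^+)=f(\Gamma+E^+)$ by Lemma 2. Since $f(\Gamma+D_1)\ne f(\Gamma)$, the possible replacement in Step 2 ensures
$$f(\Gamma+E^+)\ne f(\Gamma).\tag{2}$$

*Step 3.* By construction, $G_\mu$ is attached at $Z$ for each $\mu\in\Lambda(D_Z)$. Hence $(\Gamma',D_Z)$ is a discrepancy.

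*Step 4.* Suppose the value changes at $D'=E\times(S,t)$. Then $ext(D')\supseteq ext(\lambda)\cup\{t\}$, which strictly contains $ext(D)$ by (1). Thus $\Lambda(D')\subseteq\Lambda(D)$, and we again have a discrepancy.

Suppose it never changes, and let $\Gamma^*$ be the context with all the products added. Each product maps to $E$. By Lemma 2, (2) and the test in Step 3,
$$f(\Gamma^*+E)=f(\Gamma+E)=f(\Gamma+E^+)\ne f(\Gamma)=f(\Gamma^*).$$
By Lemma 2 again, some hidden fragment $b$ is true in $E$ and in none of the parts at the hole of $\Gamma^*$.

Since $E$ is generic, $\lambda$ implies $b$. For $t\notin ext(\lambda)$, the fragment is true in $E$ and false in $E\times(S,t)$, so it is false at $t$. Hence $ext(b)=ext(\lambda)$.

If some $\mu$ already covered $b$, then (1) would give $\mu\in\Lambda(D)$. The part $G_\mu$ would be at the hole and would satisfy $b$, a contradiction.

*Time.* Each descent moves the hole strictly farther from the root, because every path to the new hole passes through the old one. By Remark 1(3), there are at most $k\ell$ descents. Between descents, $ext(D)$ grows strictly. So there are at most $(k\ell+1)(|S|+1)$ rounds.

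A descent adds one object to $D$. Step 4 replaces $D$ by $E\times(S,t)$, whose size is bounded by a polynomial in $|\Lambda|$ and $|S|$, independently of the previous $D$. Thus $D$ always has polynomial size. Each round takes polynomial time and enlarges the context by an additive polynomial amount. ∎

It remains to supply discrepancies. For $J\subseteq\{1,\dots,m\}$, let $C_J$ be the conjunction of the library predicates true at every $a_j$ with $j\in J$. Let $B_J$ be its generic part from Lemma 3(b), and put $F(J)=f(B_J)$.

A *representative* $R_J$ is $B_J$ or, when $J=\{j\}$, alternatively $S{\downarrow}a_j$. In both cases, $R_J$ satisfies $C_J$, and $R_J\preceq(S,a_j)$ for $j\in J$. A *product test* checks whether
$$f(R_I\times R_J)=F(I\cup J).\tag{3}$$

**Lemma 5 (Product Lemma).** *A failed product test yields a discrepancy.*

*Proof.* Take $\Gamma=B_{I\cup J}$, with the hole at its root, and $D=R_I\times R_J$. Since $D$ satisfies $C_{I\cup J}$, every part at the hole is $\preceq D$. By Lemma 2, $f(\Gamma+D)=f(D)\ne f(\Gamma)$. Also $a_j\in ext(D)$ for $j\in I\cup J$, so every $\mu\in\Lambda(D)$ is a conjunct of $C_{I\cup J}$. ∎

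Whenever a test fails, we call Procedure 1, add its clause to $\Lambda$, and restart the surrounding computation. This happens at most $K$ times. We may therefore assume that any polynomial number of adaptively chosen product tests succeed.

**Theorem 1 (Predicate Invention).** *Fix $\mathrm M$ and $\ell$. Let $f$ be any black box over a forward hierarchy of $k$ clauses and width at most $\ell$. Using queries, and in deterministic time polynomial in $k$ and the size of the data, one can construct a library of at most $K$ clauses such that:*

*(a) each library predicate implies a hidden fragment, and agrees with it on every object of the data; and*

*(b) $f(A_j,a_j)=f(B_{\{j\}})$ for every $j$. In particular, the library's truth values at the root determine $f$ on the data.*

*Proof.* For each $j$, apply (3) with $I=J=\{j\}$ and both representatives equal to $S{\downarrow}a_j$. Its left side is $f(A_j,a_j)$ by Remark 1. Lemmas 4 and 5 give the result. ∎

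### 3.2 Parameter Estimation

Theorem 1 supplies features, but an arbitrary $g$ need not have a short description. We now treat the two forms most relevant to ILP and to CRMs.

**Remark 2.** An input vertex of a CRM computes its feature $f_v$. Any other vertex computes $h_v=f_v\cdot g_v(\sum_u w_{uv}h_u)$, and $f_v=1$ implies $f_u=1$ for each predecessor $u$. By induction, $h_v=c_vf_v$ for a constant $c_v$. A linear score computed from the outputs of a CRM is therefore a weighted sum of its output features.

**Theorem 2 (Explicit Models).** *In Theorem 1, suppose that $f$ is (i) a disjunction of $s$ hidden predicates, or (ii) a sum of $s$ hidden predicates with rational weights of either sign. In polynomial time one can also construct a disjunction, respectively a weighted sum, of at most $s$ conjunctions of library predicates that equals $f$ on the data.*

*Proof.* We may assume that $F(\{j\})=f(A_j,a_j)$ for all $j$.

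(i) For each positive example $j$, start with $J=\{j\}$. Add indices one at a time for as long as this can be done with $F(J)=1$. For the final $J$ and each $i\notin J$, apply (3) to $B_J$ and $S{\downarrow}a_i$.

Some hidden disjunct $q$ is true in $B_J$, so $C_J$ implies $q$. For $i\notin J$ the tested product has value $0$, so $q$ is false at $a_i$. Thus $J$ is exactly the set of examples satisfying $q$. At most $s$ distinct sets arise, and the disjunction of their $C_J$ fits the data.

(ii) Maintain sets $I_1,\dots,I_r$ and $J_1,\dots,J_r$, initially with $r=0$, such that $H=(F(I_p\cup J_t))_{p,t}$ is invertible. Apply (3) to each pair $B_{I_p},B_{J_t}$. Writing $f=\sum_iw_iq_i$, we obtain
$$H_{pt}=\sum_i w_i\,q_i(B_{I_p})\,q_i(B_{J_t}),$$
so $r\le s$.

Put $row(U)=(F(U\cup J_t))_t$ and $col(V)=(F(I_p\cup V))_p$, and consider the identity
$$F(U\cup V)=row(U)\,H^{-1}\,col(V).\tag{4}$$
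If it fails, appending $U$ and $V$ to the two lists gives a larger invertible matrix, by the Schur complement formula. We then start this calculation again, which happens at most $s$ times for each library. So we may assume (4) on any polynomial number of adaptively chosen pairs.

Let $H_U=(F(I_p\cup U\cup J_t))_{p,t}$ and $P_U=H_UH^{-1}$. Checking (4) on the pairs $(I_p\cup U,\ V\cup J_t)$ gives
$$P_{U\cup V}=P_UP_V.\tag{5}$$
Checking it on $(\{j\},\emptyset)$ and on the pairs $(\emptyset,\{j\}\cup J_t)$ gives
$$F(\{j\})=xP_{\{j\}}y,\qquad x=row(\emptyset)H^{-1},\quad y=col(\emptyset).$$

Check (5) for all pairs of singletons. The $P_{\{j\}}$ are then commuting idempotents. Successive splitting into eigenspaces finds a common rational eigenbasis $v_1,\dots,v_r$ in polynomial time. Write $y=\sum_hc_hv_h$ and $O_h=\{j:P_{\{j\}}v_h=v_h\}$. Then
$$F(\{j\})=\sum_{h:\,j\in O_h}c_h\,xv_h.$$

It remains to show that, for non-empty $O_h$, the conjunction $C_{O_h}$ is false at $a_j$ when $j\notin O_h$. Check (5) while building $O_h$ one index at a time, and on the pair $(O_h,\{j\})$. This gives $P_{O_h}v_h=v_h$ and $P_{O_h\cup\{j\}}v_h=0$. If $C_{O_h}$ held at $a_j$, adding $j$ to a superset of $O_h$ would not change its conjunction. The two matrices would then be equal, a contradiction.

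The required model gives each such $C_{O_h}$ the weight $c_h\,xv_h$. ∎

### 3.3 Predictive and Explanatory Fidelity

In the setting of Theorem 2, predict with the explicit model. For an arbitrary black box, evaluate the library at the root and query $f$ on the generic part of the conjunction of the true predicates. This prediction depends on the instance only through the library.

**Corollary 1 (Fidelity).** *Under the assumptions of Theorem 1 or 2, a sample of $m=O((k^2+\log(1/\delta))/\varepsilon)$ independent examples from any distribution suffices for the following to hold with probability at least $1-\delta$. On a fresh instance, with probability at least $1-\varepsilon$, the prediction equals $f$ and every invented predicate agrees with its hidden fragment on every object.*

*Proof.* We use the counting argument of Blumer et al. (1987). There are $2^{O(k^2)}$ choices of a library, an assignment of hidden fragments to its predicates, and at most $s\le k$ conjunctions.

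For weighted sums, retain a maximal set of conjunctions that is linearly independent on the data, and solve again for the weights. They are determined by an invertible $0/1$ matrix of order at most $s$, together with at most $s$ values of $f$. Since $f$ takes at most $2^s$ values, this gives $2^{O(k^2)}$ possibilities.

The choice we obtain has no error of either kind on the sample. A fixed choice with error probability above $\varepsilon$ has this property with probability at most $e^{-\varepsilon m}$. Take a union bound. ∎

### 3.4 Exact Recovery of Tree-Shaped Features

Call a hierarchy *tree-shaped* if no variable is an output twice in a clause.

**Theorem 3 (Exact Recovery).** *Suppose there is one type, and all background predicates have mode $(+)$ or $(+,-)$. Let $f$ be a single predicate of a tree-shaped forward hierarchy with $n$ literals, of any width. A logically equivalent hierarchy can be constructed in time polynomial in $n$ from queries alone, with no data and no bound on $n$ supplied.*

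*Proof.* A *branch* is a unary background test, or a feature with body $r(Y,Z),\bigwedge_{\nu\in L}\nu(Z)$, where $L$ is a set of branches. Introducing one branch per background literal expresses $f$ as a conjunction of branches, in a hierarchy of width $2$ with $O(n)$ clauses. All its fragments are branches. Our library will also consist of branches.

*Duals.* Construct an instance $N$ with an object $\infty$ having all unary facts and all loops, and an object $n_\mu$ for each library or candidate branch $\mu$.

- If $\mu$ is a unary test, $n_\mu$ satisfies all other unary tests and has edges of every kind to $\infty$.
- If $\mu$ has relation $r$ and set $L$, then $n_\mu$ satisfies all unary tests. It has $r$-edges to the $n_\nu$ with $\nu\in L$, and edges of every other kind to $\infty$.

By induction, $\mu$ is false at $n_\mu$. Moreover, if $\mu$ is false at an object $u$ of any instance, every branch true at $u$ is true at $n_\mu$. In the only non-trivial case, an $r$-successor of $u$ fails some $\nu\in L$, and induction applies to $n_\nu$. Consequently, a branch false at $n_\mu$ implies $\mu$.

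*Invention.* Modify Procedure 1 as follows. Let $\Lambda(D)$ be the set of library predicates true in $D$, and let "covered" mean equivalent to a library predicate. Use only one-literal skeletons in Step 1, which suffices for branches. In Step 4, use the single part $E\times(N,n_\lambda)$.

The arguments for Steps 1 and 3 and for (2) are unchanged. The candidate is now true in $D$, so $E\preceq D$.

If Step 4 returns, its fragment $b$ is true in $E$ and false at $n_\lambda$, so $b$ is equivalent to $\lambda$. It was uncovered, since it holds in $D$ but in no part at the hole.

If Step 4 continues, its part is $\preceq D$, so we have a discrepancy. Every successor of the new root has the form $(Z,n_\nu)$ with $\nu\in L=\Lambda(D_Z)$. Only members of $L\setminus\{\nu\}$ among the library predicates hold there. The next candidate at this hole therefore has a smaller set $L$, which bounds the number of rounds polynomially.

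*The target.* For $L\subseteq\Lambda$, let $B(L)$ be the generic part of $\bigwedge L$. If $f(B(\Lambda))=0$, then $(B(\Lambda),N{\downarrow}\infty)$ is a discrepancy, and we invent and restart.

Otherwise begin with $L=\Lambda$. Call a member *maximal* if no other member implies it; implication is decided by evaluation on generic parts. Delete maximal members for as long as this can be done with $f(B(L))=1$. The set $L$ stays closed under implication within $\Lambda$.

For each remaining maximal $\lambda$, put $\Gamma=B(L\setminus\{\lambda\})$ and $D=G_\lambda\times(N,n_\lambda)$. Then $f(\Gamma)=0$ and $\Lambda(D)\subseteq L\setminus\{\lambda\}$. If $f(\Gamma+D)=1$, we have a discrepancy, and again invent and restart. Otherwise some branch conjunct of $f$ is false in $\Gamma+D$ and true in $B(L)$. It must hold in $G_\lambda$ and fail at $n_\lambda$. Hence $f$ implies $\lambda$.

There are $O(n)$ restarts. No two library predicates are equivalent, so every member of the final $L$ is implied by a maximal one. Thus $f$ implies $\bigwedge L$. The converse holds because $f(B(L))=1$. ∎

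## 4. The Limits of Re-use

The requirement of one mode per predicate, and the exclusion of the head variable from outputs, may look like conveniences. Neither can be dropped.

**Theorem 4 (Necessity of Direction).** *Assume that a pseudorandom function family exists in $\mathrm{NC}^1$. For suitable fixed mode languages, none of the following classes is PAC learnable in polynomial time with queries, using any polynomial-time evaluable hypotheses:*

*(a) single predicates of tree-shaped hierarchies of width $2$, when binary predicates have both modes $(+,-)$ and $(-,+)$;*

*(b) single predicates of hierarchies of width $2$ with one mode per predicate, when the head variable may be an output;*

*(c) output features of Simple CRMs with one output, when size is the number of vertices and $\rho_2$ standardises the non-head variables of its arguments apart.*

*Proof.* See Appendix B. ∎

The assumption follows, for example, from the decisional Diffie–Hellman assumption (Naor and Reingold, 2004). The idea of the proof is that a predicate which can look backwards can inspect the route by which it was called. It can then be made redundant on every route that does not spell out a valid digital signature.

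## 5. Related Work

We discuss earlier work in three groups.

**Flat features.** Conjunctive queries and their unions are exactly learnable with membership and equivalence queries (ten Cate, Dalmau and Kolaitis, 2013). They are also PAC learnable with membership queries (ten Cate et al., 2024). Acyclic queries are exactly learnable with membership queries alone (ten Cate and Dalmau, 2022). These algorithms need no width bound, but are polynomial in the flat length.

Theorems 2 and 3 replace that length by the size of a hierarchy, for the classes stated. Theorem 4(a) shows, under its assumption, that this replacement is impossible for acyclic queries in general. Without queries, even path features cannot be properly PAC learned in polynomial time unless $\mathrm{RP}=\mathrm{NP}$ (ten Cate et al., 2024).

**Programs and hidden states.** Khardon (1999) learns Horn programs with boundedly many variables per clause, with all predicates observable. Tree-automaton learning discovers hidden states (Sakakibara, 1990), but is polynomial in the number of deterministic states, which can be exponential in $k$. Our restriction to one clause per hidden predicate matters. With several clauses, hierarchies express all monotone circuits, which are cryptographically hard to learn even with queries (Dachman-Soled et al., 2009).

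**Techniques.** Several ingredients have precedents:

- Generalisation by products goes back to Plotkin (1970), and distinguishing contexts to Angluin (1987).
- Lemma 1 is a simulation argument in the style of Kolaitis and Vardi (1995).
- Lemma 3 is related to the compact models of Funk, Jung and Lutz (2021), which also avoid short spurious cycles.
- The matrix argument in Theorem 2 adapts multiplicity-automaton learning (Beimel et al., 2000).
- Simulation duals like those in Theorem 3 appear in ten Cate et al. (2023).
- Using signatures to neutralise queries is due to Angluin and Kharitonov (1995). Expressing a disjunction with inverse edges is a familiar device in description logic.

To our knowledge, the Invention Lemma, the resulting polynomial dependence on the number of hidden predicates, and the separation by direction are new.

## 6. Conclusion

For forward hierarchies of bounded width, queries to the final prediction suffice to recover intermediate concepts that account for that prediction. The cost is polynomial in the size of the hierarchy and the data, even when the flat features are exponentially long. This gives an explanation machine with guarantees on both its predictions and its invented features. Under a standard cryptographic assumption, no such guarantee is possible once a re-used feature can look back along its calling path.

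The positive results require the black box to be exactly a function of the hierarchy, and to accept constructed instances that need not obey the integrity constraints of an application. The degree of the polynomial grows with $\ell$. Whether forward hierarchies with cyclic bodies of unbounded width can be learned in polynomial time remains open.

## Appendix A. Proof of the Generic Instance Lemma

(a) Give different clauses disjoint variables. We first describe the flattening $U$ of $\lambda$, whose objects are sequences of non-head variables.

The predicate $\lambda$ is *active* at the empty sequence, which is the root. A predicate $\mu$ is active at a sequence ending in $Z$ if $\mu(Z)$ is a body literal. For each $\mu$ active at $s$, include a copy of its skeleton under the assignment $Y\mapsto s$, $Z\mapsto sZ$. Then $U$ satisfies $\lambda$ and maps homomorphically to every instance satisfying $\lambda$.

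Identify two sequences if they have the same length and the same last $\ell+1$ entries, comparing shorter sequences in full. Let $G_\lambda$ be the quotient and $\varphi$ the quotient map. Lengths are at most $|\Lambda|$, so there are polynomially many classes. The class of $s$ determines its active predicates and the classes of the $sZ$. Hence $G_\lambda$ can be built level by level in polynomial time. It is a part, and satisfies $\lambda$.

We claim that every match of a skeleton at $\varphi(p)$ lifts to a match at $p$. Induction along a hierarchy then shows that every feature true at $\varphi(p)$ is true at $p$. Thus $G_\lambda\preceq U$, which proves (a).

Let $p^-$ be $p$ without its last entry, or the empty sequence if $p$ is empty. We use the following observation.

> (∗) Two extensions of $p^-$ by at most $\ell$ entries are equal if they have the same length and the same last $\ell$ entries.

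Lift $Y$ to $p$, and then lift the literals in order. We maintain two conditions. Each lifted value is $p$ or a proper extension of $p^-$. Also, it extends $p^-$ by no more entries than the number of variables lifted so far, which is at most $\ell$.

The next literal is matched to the image of a fact generated at some sequence $s$ by an active predicate $\mu$. Each input of that fact is $s$ or some $sZ$. The corresponding variable already has a lifted value $x$ in the same class. Put $s_x=x$ in the first case. In the second, obtain $s_x$ by deleting the last entry of $x$, which is $Z$.

Every $s_x$ extends $p^-$ by at most $\ell$ entries, and has the same length and last $\ell$ entries as $s$. There is at least one input, and by (∗) all the $s_x$ equal one sequence $s'$. The predicate $\mu$ is active at $s'$, so the corresponding fact at $s'$ exists and has the required inputs.

Its outputs have the form $s'Z$, because the head variable is never an output. Moreover, $\varphi(s'Z)=\varphi(sZ)$. Treat the output positions in turn. If the variable is new, lift it to $s'Z$, which preserves both conditions. If it is already lifted, its value equals $s'Z$ by (∗). This proves the claim.

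(b) The constructed part satisfies the clause. Suppose $(A,a)$ also satisfies it, by a match $\sigma$. Each $G_\mu$ attached at $Z$ is $\preceq A{\downarrow}\sigma(Z)$. Replace the parts at $Z$ by $A{\downarrow}\sigma(Z)$, one variable at a time. By Lemma 2, applied to the hierarchy of any given feature, no feature is lost at the root. The final instance maps homomorphically to $(A,a)$. ∎

## Appendix B. Proof of Theorem 4

Let $\Phi_{key}:\{0,1\}^\kappa\to\{0,1\}$ be the pseudorandom family. We use two published results.

- Every $\mathrm{NC}^1$ function has width-5 branching programs of polynomial length (Barrington, 1989). So for some $R=\mathrm{poly}(\kappa)$ and each key, a layered deterministic automaton with five states per layer computes $\Phi_{key}(x)$ from $R$ consecutive copies of $x$.
- One-way functions, which our assumption implies, give signature schemes that are existentially unforgeable under chosen-message attack (Rompel, 1990).

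Fix a public verification key. Call $w\in\{0,1\}^n$ *valid* if it consists of $R$ copies of a message $x$, a signature of $x$, and the gate values of an accepting run of the verification circuit. Here $n=\mathrm{poly}(\kappa)$. Extend the automaton to ignore the bits after the copies of $x$.

Validity is expressed by a 3-CNF. Thus $w$ is invalid iff it satisfies one of polynomially many conjunctions $t_1,\dots,t_h$ of conditions $w_i=b$. Discard redundant conjunctions, so that none contains another.

**The target for (a).** Use binary predicates $d,e$ and unary predicates $L_0,L_1$.

Let $T_j(Y)$ say that there is a $d$-path $y_1,\dots,y_n=Y$ with $L_b(y_i)$ for each condition $w_i=b$ of $t_j$. For $I\subseteq\{1,\dots,h\}$, let
$$V_I(Y)\equiv\exists Z\Big(e(Y,Z)\wedge\bigwedge_{i\in I}\exists Y'\big(e(Y',Z)\wedge T_i(Y')\big)\Big).$$
Put $C=V_{\{1,\dots,h\}}$ and $V=\bigwedge_jV_{\{1,\dots,h\}\setminus\{j\}}$. Taking $Y'=Y$ for the missing conjunct shows that
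$$V\wedge T_j\ \text{ implies }\ C.\tag{6}$$

For each state $s$ in layer $i<n$ of the automaton, with transition function $\tau_i$, define
$$q_{i,s}(Y)\equiv\bigwedge_{b\in\{0,1\}}\exists Z\big(d(Y,Z)\wedge L_b(Z)\wedge q_{i+1,\tau_i(s,b)}(Z)\big).$$
Let $q_{n,s}$ be $V\wedge C$ if $s$ accepts, and $V$ otherwise. The target $q$ is the predicate of the initial state. With both modes available, these definitions form a tree-shaped hierarchy of width $2$ and polynomial size.

**The examples.** Draw $x$ uniformly, sign it, and form the valid word $w$. Its instance has root $y_0$ and contains:

- a $d$-path $y_0,\dots,y_n$, with $L_{w_i}(y_i)$ for $i\ge1$;
- an object $\infty$ with both labels and both loops;
- for $1\le i\le n$, an object $o_i$ with $d(y_{i-1},o_i)$, $L_{1-w_i}(o_i)$, $d(o_i,\infty)$ and $e(o_i,\infty)$;
- for each $t_j$, a separate $d$-path of $n$ objects ending in $p_j$, with exactly the labels required by $t_j$;
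- objects $z_1,\dots,z_h$, with $e(y_n,z_j)$ and $e(p_i,z_j)$ for all $i\ne j$.

Here $V$ holds at $y_n$. No $e$-predecessor of $z_j$ satisfies $T_j$, since $w$ is valid and no other $t_i$ contains $t_j$. So $C$ fails at $y_n$. Every $q_{i,s}$ holds at $o_i$, using $\infty$. It follows that $q$ holds at $y_0$ iff the automaton rejects $w$. The label is $1-\Phi_{key}(x)$.

**Answering queries.** For $\mathcal L\subseteq\{0,1\}^n$, let $Q_{\mathcal L}$ say that the complete binary $d$-tree of depth $n$, with children labelled $L_0$ and $L_1$, maps to the instance at its root, with $V$ at every leaf and $C$ at the leaves in $\mathcal L$. Then $q=Q_{\mathcal L}$ for the language $\mathcal L$ of the automaton.

Call $w$ *exposed* in a queried instance if some $d$-path from the root carries the labels $w$ and ends at an object satisfying $V$ but not $C$. By (6), every exposed word is valid. In a map with $V$ at every leaf, $C$ can fail only at exposed leaves. So the truth of $Q_{\mathcal L}$ depends only on which exposed words belong to $\mathcal L$.

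Let $X$ be the set of messages in the examples given so far. The predicates $V$ and $C$ do not depend on the key of $\Phi$. By reachability in the product of the instance with a prefix automaton for $X$, we can find in polynomial time an exposed word whose first $\kappa$ bits are outside $X$, if there is one. Such a word contains a forged signature.

If there is none, answer with $Q_{\mathcal L'}$, where $\mathcal L'$ consists of the words beginning with some $x\in X$ for which $\Phi_{key}(x)=1$. This answer is correct. It is computed in polynomial time from the examples' labels, by dynamic programming over the prefix automaton.

**The reduction.** Suppose a polynomial-time learner achieves error $1/10$ with probability $9/10$. Given an oracle $O$, generate signature keys and run the learner within its time bound. Label examples by $1-O(x)$ and answer queries as above. If a forgery appears or the learner fails to return a hypothesis, output a random bit. Otherwise, test its hypothesis on a fresh example and accept if it is correct.

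If $O=\Phi_{key}$, the simulation is perfect until a forgery appears. This has negligible probability, since a forger could choose the key of $\Phi$ itself and run the simulation with a signing oracle. We therefore accept with probability at least $0.81-o(1)$.

If $O$ is a random function, the fresh message is new with probability $1-o(1)$, and we accept with probability at most $1/2+o(1)$. This contradicts pseudorandomness and proves (a).

**Part (b).** Give $d,e$ and two new predicates $d',e'$ the mode $(+,-)$. Replace each binary literal $r(U,W)$ by the pair $r(U,W),r'(W,U)$, placing first the one whose input is the head variable. Add the converse facts to the examples. To answer a query, keep the edges $r(u,v)$ for which $r'(v,u)$ is also present, and apply the simulation for (a).

**Part (c).** Give $d,e$ the mode $(+,-)$. Add predicates $obj$ and $top$ of mode $(+,-)$, whose input has a new type reserved for the head variable $X$.

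For each predicate $q'$ of the hierarchy in (a), consider the clause for $p(X)$ whose body is the flattening of $q'(Y)$, with $obj(X,\cdot)$ on every variable. It can be derived from the corresponding clauses for earlier predicates and the simple clauses with bodies
$$obj(X,Y);\qquad obj(X,Y),L_b(Y);\qquad obj(X,Y),r(Y,Z)\quad(r\in\{d,e\}).$$
Each literal in the definition of $q'$ takes one use of $\rho_2$ and at most two of $\rho_1$. Finally, conjoin the clause for $q$ with $p(X)\leftarrow top(X,Y')$ and equate $Y'$ with $Y$.

This gives a Simple CRM with polynomially many vertices. In the examples, mark every object by $obj$ and mark $y_0$ by $top$. To answer a query, restrict to the objects marked by $obj$, apply the simulation at each one marked by $top$, and take the disjunction. The same reduction applies. ∎
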